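# How Much Monotonicity Makes a Transport Plan Continuous?

Claude

*Autonomous unpublished manuscript*

We consider transport plans in $\mathbb R^n$, $n\ge2$, for a smooth, twisted and nondegenerate cost, between compact domains which are convex with respect to the cost, with densities bounded above and below. Under the weak Ma–Trudinger–Wang condition, every 3-cyclically monotone plan is the graph of a homeomorphism which is bi-Hölder up to the boundary. On strictly convex interior subdomains, we characterize the costs for which every monotone plan is already the graph of a homeomorphism. In that setting, the least order of cyclic monotonicity which forces continuity is two or three, or does not exist.

*Keywords:* Monotonicity, cyclic monotonicity, maximality, transport plans, Ma–Trudinger–Wang condition

## 1. Introduction and notation

Let $\mu,\nu$ be probability measures on compact sets $K,L\subset\mathbb R^n$, and let $-b$ be a continuous cost on $K\times L$. A *plan* is a measure $\pi$ with marginals $\mu$ and $\nu$. We denote its support by $G$. The optimal transport problem reads

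$$\text{Find a plan }\pi\text{ which maximizes }\int b\,d\pi. \tag{Ot}$$

A plan is optimal if and only if it solves, for every $k$, the problem

$$\text{Find a plan such that }\sum_{i=1}^k b(x_i,y_i)\ge\sum_{i=1}^k b(x_{i+1},y_i)\quad\forall\,(x_i,y_i)\in G, \tag{M$_k$}$$

where $x_{k+1}=x_1$. The solutions of (M$_k$) are called *$k$-cyclically monotone*, and *monotone* when $k=2$. They are the plans which no exchange among $k$ pairs can improve. In general they have no potential and are not unique. For $b(x,y)=\langle x,y\rangle$ and uniform measures on a disc, every rotation by an angle of at most $\pi/k$ is a solution [1].

Crouzeix and Ocaña Anaya [4] proved, without using a potential, that maximal monotone and maximal cyclically monotone mappings have the same set-valued continuity. For optimal plans, bounds on the densities turn this into true continuity. This is Caffarelli's theorem [2], later extended to costs satisfying the Ma–Trudinger–Wang condition (MTW) [5, 6, 12, 13, 14]. These results concern potentials. We ask how much monotonicity they really need.

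Under the standing assumptions below, and for densities bounded above and below, the answer is as follows.

- If (MTW) holds, three points suffice, with Hölder estimates up to the boundary (Section 3).
- If (MTW) holds, two points suffice on all strictly convex interior subdomains if and only if the cost has no *degenerate segment* in the interior (Sections 4 and 5). There are two kinds of degenerate segments, and the second occurs only for $n\ge3$.
- Under the strong form of (MTW), two points give the Hölder exponent $1/(2n-1)$ known for optimal plans (Section 4).

Loeper [13] showed that even optimal plans can be discontinuous when (MTW) fails. We thus obtain a complete classification of the costs (Section 6).

We now fix the assumptions and the notation. Throughout, $n\ge 2$, the sets $K$ and $L$ have nonempty interiors, $b$ is $C^\infty$ near $K\times L$, and $\det D^2_{xy}b\ne0$. We also assume that $(K,L)$ is a *convex pair*: for all $y\in L$ and $x\in K$, the maps $D_yb(\cdot,y)$ on $K$ and $D_xb(x,\cdot)$ on $L$ are injective and have convex images. The pair is *strictly convex* if these images are strictly convex. By compactness, the maps are uniformly bi-Lipschitz.

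A plan is *admissible* if its marginals have densities, on $K$ and on $L$, lying between two positive constants. Then $G$ projects onto $K$ and onto $L$.

For $p=(x_p,y_p)$ and $q=(x_q,y_q)$ we set

$$[x,y]_p=b(x,y)-b(x,y_p)-b(x_p,y)+b(x_p,y_p),\qquad s(p,q)=[x_q,y_q]_p. \tag{1}$$

The function $s$ is symmetric, and a set is monotone when $s\ge0$ on it.

We write $A\lesssim B$ for $A\le CB$, and $A\approx B$ when also $B\lesssim A$. Unless otherwise stated, the positive constants $c,C$ depend only on $n,b,K,L$ and the density bounds. For instance, $|[x,y]_p|\lesssim|x-x_p||y-y_p|$. Finally, $t_+=\max(t,0)$, $|A|$ is the volume of $A$, and $B_r$ is the closed ball of radius $r$ centred at $0$.

## 2. Segments and curvature: definitions

A *$y$-segment* is a curve $(x_t)_{0\le t\le1}$ in $K$ along which $D_yb(x_t,y)$ is affine. The *$x$-segments* in $L$ are defined symmetrically, and convex hulls are taken with respect to these segments.

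Let $\eta\mapsto y(x,\eta)$ be the local inverse of $D_xb(x,\cdot)$, and put

$$\mathfrak S(u,v)=\frac{d^2}{dt^2}\Big|_{t=0}D^2_{xx}b\big(x,y(x,\eta+tv)\big)(u,u).$$

Condition (MTW) requires that, for some $\kappa\ge0$ and at every point of $K\times L$,

$$\mathfrak S(u,v)\ge\kappa|u|^2|v|^2\quad\text{whenever }\langle u,v\rangle=0. \tag{2}$$

The condition is *weak* for $\kappa=0$ and *strong* for $\kappa>0$. Both forms are symmetric in $x$ and $y$ [11, 14].

The next lemma is essentially known: see [11], the proof of Theorem 12.36 in [19], and Lemma 2.23 in [6]. We prove it in the form that we need.

**Lemma 2.1.** *Assume (MTW). There is $M\ge1$ with the following property. Let $(x_t)$ be a $y$-segment, $y'\in L$, $\varphi(t)=b(x_t,y')-b(x_t,y)$ and $d=\kappa|x_1-x_0|^2|y'-y|^2$. Then, for $0<t<1$,*

$$\varphi''\ge-C|\varphi'|+cd, \tag{3}$$

$$\varphi(t)-\varphi(0)\le Mt\,(\varphi(1)-\varphi(0))_+, \tag{4}$$

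$$\varphi(t)-\varphi(0)\le \tfrac tM(\varphi(1)-\varphi(0))\quad\text{if }\varphi(1)\le\varphi(0), \tag{5}$$

$$\varphi(t)-\varphi(1)\le\tfrac Mt(\varphi(0)-\varphi(t))_+. \tag{6}$$

*In particular, $\varphi$ is quasiconvex. For $1/4\le t\le3/4$,*

$$\max\{\varphi(0),\varphi(1)\}-\varphi(t)\gtrsim|\varphi(1)-\varphi(0)|+d. \tag{7}$$

*The same holds with $x$ and $y$ exchanged.*

**Proof.** i) Fix $t$. Let $u=\dot x_t$ and $v=D_xb(x_t,y')-D_xb(x_t,y)$, so that $\langle u,v\rangle=\varphi'(t)$. Let $(y_\sigma)$ be the $x_t$-segment from $y$ to $y'$, and set

$$g(\sigma)=D^2_{xx}b(x_t,y_\sigma)(u,u)+\langle D_xb(x_t,y_\sigma),\ddot x_t\rangle.$$

Then $\varphi''(t)=g(1)-g(0)$ and $g''=\mathfrak S(u,v)$. Also $g'(0)=0$, because $(x_t)$ is a $y$-segment. Projecting $u$ on $v^\perp$ gives $\mathfrak S(u,v)\ge\kappa|u|^2|v|^2-C|u||v||\langle u,v\rangle|$, and (3) follows.

ii) Take $M=e^C$, with $C$ as in (3). By Gronwall's lemma, $\varphi'(a)>0$ implies $\varphi'\ge\varphi'(a)/M$ on $[a,1]$, and $\varphi'(a)<0$ implies $\varphi'\le\varphi'(a)/M$ on $[0,a]$.

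Let $m,m'$ be the mean slopes of $\varphi$ on $[0,t]$ and $[t,1]$, and let $\Delta=\varphi(1)-\varphi(0)=tm+(1-t)m'$. If $m>0$, then $m'\ge m/M$ and $\Delta\ge m/M$. This gives (4), and also (5) when $\Delta=0$. If $\Delta<0$, then either $m\le\Delta$, or $m'<\Delta$ and $m\le m'/M$. This gives (5). Quasiconvexity follows by applying (5) to subsegments, in either direction.

Inequality (6) is clear when $\varphi(1)\ge\varphi(0)$. Otherwise it follows from (5) and $\varphi(t)\le\varphi(0)$.

iii) The first term of (7) comes from (5). For the second we may assume $\varphi'(t)\ge0$, after reversing the segment. Then (3) gives $\varphi'(a)\ge cd(a-t)/M$ for $a\ge t$, and we integrate up to $1$. □

The lemma applies to $[\cdot,y]_p$ along $y_p$-segments, and to $[x,\cdot]_p$ along $x_p$-segments.

The *normal coordinates* at $p$ are

$$D_yb(x,y_p)-D_yb(p)\quad\text{and}\quad (D^2_{xy}b(p))^{-1}\big(D_xb(x_p,y)-D_xb(p)\big).$$

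When we use them, we call them $x,y$ again and replace $b$ by $[\cdot,\cdot]_p$. This preserves monotonicity, admissibility, segments and (MTW). The sets $K,L$ become convex, and

$$b(x,y)=\langle x,y\rangle+E(x,y),\qquad E(0,y)=E(x,0)=0,\quad D_xE(0,y)=D_yE(x,0)=0. \tag{8}$$

Hence $E=O(|x|^2|y|^2)$.

**Definition 2.2.** Let $(y_t)$ be a nonconstant $x_0$-segment, and let $v=D_xb(x_0,y_1)-D_xb(x_0,y_0)$. The segment is

1. *flat* if $t\mapsto b(x,y_t)-b(x_0,y_t)$ is constant for some $x\in K\setminus\{x_0\}$;
2. *doubly degenerate* if $t\mapsto D^2_{xx}b(x_0,y_t)(u,u)$ is affine for all $u$ in some two-dimensional subspace of $v^\perp$.

It is *degenerate* in either case, and *interior* if $x_0\in\operatorname{int}K$ and all $y_t\in\operatorname{int}L$. The same terms apply with $x$ and $y$ exchanged.

Under (MTW), the function in 1 is quasiconvex and the function in 2 is convex. Degeneracy is therefore a case of equality.

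In normal coordinates at $(x_0,y_{1/2})$, the segment becomes a straight segment $[-e,e]$. Set

$$\omega(x)=\max\{b(x,e),b(x,-e)\}.$$

Under (MTW), $\omega$ is quasiconvex and $b(x,\sigma e)\le\omega(x)$ for $|\sigma|\le1$. Applying (6) at the midpoint of $[-\sigma e,\sigma e]$, we get

$$|b(x,\sigma e)|\le2M\omega(x)\qquad(|\sigma|\le1). \tag{9}$$

Thus the segment is flat if and only if $\omega$ vanishes at some $x\ne0$.

## 3. Continuity of 3-cyclically monotone plans

In this section (MTW) holds, and $\pi$ is admissible and 3-cyclically monotone. The last condition reads

$$[x_r,y_q]_p\le s(p,q)+s(p,r)\qquad\forall\,p,q,r\in G. \tag{10}$$

The main step is to show that conservation of mass gives a matching lower bound.

Fix $p\in G$. For $h>0$ let $G_h=\{q\in G:s(p,q)\le h\}$. This is a neighbourhood of $p$ in $G$, so $\pi(G_h)>0$. Let $K_h$ be the $y_p$-convex hull of its first projection, and $L_h$ the $x_p$-convex hull of its second projection.

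For $z\in K_h$, let $K_h(z,t)$ be the set of points with parameter $t$ on the $y_p$-segments from $z$ to points of $K_h$. In normal coordinates this is a homothetic copy of $K_h$. Therefore

$$\mu(K_h(z,t))\gtrsim t^n\mu(K_h),\qquad \mu(K_h\setminus K_h(z,1-\delta))\lesssim\delta\,\mu(K_h). \tag{11}$$

The sets $L_h(z,t)$ are defined likewise and satisfy the same bounds.

By (10) and quasiconvexity,

$$[x,y_q]_p\le s(p,q)+h\qquad\forall\,q\in G,\ x\in K_h. \tag{12}$$

If $q\in G$ and $x_q\in K_h(x_p,t)$, then (4) and (12) give $s(p,q)\le Mt(s(p,q)+h)$. By symmetry we conclude that, for $q\in G$ and $t\le1/(2M)$,

$$x_q\in K_h(x_p,t)\ \text{ or }\ y_q\in L_h(y_p,t)\quad\Longrightarrow\quad s(p,q)\le2Mth. \tag{13}$$

**Proposition 3.1.** *For all $p,r,r'\in G$,*

$$|[x_r,y_{r'}]_p|+s(r,r')\lesssim s(p,r)+s(p,r'). \tag{14}$$

**Proof.** Let $r,r'\in G_h$. In view of (10) and the identity

$$s(r,r')=s(p,r)+s(p,r')-[x_r,y_{r'}]_p-[x_{r'},y_r]_p,$$

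it is enough to prove that $[x_r,y_{r'}]_p\ge-Ch$.

i) By (11), there is a constant $\delta\in(0,1)$ for which the set

$$G'=\{q\in G:\ x_q\in K_h(x_p,1-\delta)\cap K_h(x_r,1-\delta)\}$$

satisfies $\pi(G')\ge\mu(K_h)/2$. Put $C_1=M/\delta$.

Let $q\in G'$ and $\varphi=[\cdot,y_q]_p$. By (12), $\varphi\le\varphi(x_q)+h$ on $K_h$. For each $z\in\{x_p,x_r\}$, the point $x_q$ has parameter $\delta$ on a segment from a point of $K_h$ to $z$. Hence (6) gives $\varphi(x_q)-\varphi(z)\le C_1h$. Since $\varphi(x_p)=0$ and $\varphi(x_q)=s(p,q)\ge0$, we obtain

$$s(p,q)\le C_1h\quad\text{and}\quad[x_r,y_q]_p\ge-C_1h\qquad\forall\,q\in G'.$$

ii) Let $L'=L_{C_1h}$. By (11) and (13),

$$0<\nu(L')\lesssim\nu\Big(L'\big(y_p,\tfrac1{2MC_1}\big)\Big)\le\pi(G_h)\le\mu(K_h)\le2\pi(G').$$

The second projection of $G'$ lies in $L'$ by i), and it carries a fixed fraction of $\nu(L')$. By (11), there are a constant $\delta'>0$ and a point $q\in G'$ with $y_q\in L'(y_{r'},1-\delta')$.

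iii) The function $\psi=[x_r,\cdot]_p$ is at most $(C_1+1)h$ on $L'$, by (10) and quasiconvexity. Also $\psi(y_q)\ge-C_1h$. Now (6) gives

$$\psi(y_{r'})\ge-C_1h-\frac M{\delta'}(2C_1+1)h.\qquad\square$$

Inequality (13) says that $s$ decays at least linearly along segments. We now improve this rate.

**Lemma 3.2.** *There is a constant $t_0\in(0,1/2]$ with the following property. Let $p,q,r\in G$, and assume that $x_q$ has parameter $t_0$ on the $y_p$-segment from $x_p$ to $x_r$. Then $s(p,q)\le\frac{t_0}2s(p,r)$.*

**Proof.** i) Fix $p$, $h>0$ and $r\in G_h$. For $a>0$ set

$$m(a)=\max\{[x_r,y_q]_p:\ q\in G_a\}\in[0,a+h].$$

Let $t\le1/(2M)$ and $a=t^2h$, and let $q$ attain $m(a)$. Let $x'$ be the point with parameter $t$ on the $y_q$-segment from $x_q$ to $x_r$. Choose $q'=(x',y')\in G$.

By (14), $s(q,r)\lesssim h$. By (13) at the base point $q$, $s(q,q')\lesssim th$. By (14) again, $s(p,q')\le C_2th$ for a constant $C_2\ge1$.

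We have $[x_r,y_p]_q=s(p,q)-[x_r,y_q]_p\le a-m(a)$. If $m(a)\ge a$, then (5) and (14) give

$$\tfrac tM(m(a)-a)\le-[x',y_p]_q\lesssim s(q,q')+a.$$

So in all cases $m(a)\lesssim s(q,q')/t+th$.

On the other hand, (4) gives $s(q,q')\le Mt([x_r,y']_q)_+$. By (14),

$$[x_r,y']_q=[x_r,y']_p-[x_r,y_q]_p-[x_q,y']_p+s(p,q)\le m(C_2th)-m(a)+Cth.$$

Thus $m(a)\le C\big(m(C_2th)-m(a)+th\big)$. With $\gamma=C/(C+1)<1$, this yields

$$m(t^2h)\le\gamma\,m(C_2th)+th.$$

ii) Let $W(\theta)$ be the supremum of $m(\theta h)/h$ over all $p,h,r$ as above, and over all 3-cyclically monotone plans with the given density bounds. Then $W$ is nondecreasing, $0\le W(\theta)\le1+\theta$, and $W(t^2)\le\gamma W(C_2t)+t$. Hence $W(0+)=0$.

Choose $t_0\le1/(2M)$ with $MW(2Mt_0)\le1/2$. Let $p,q,r$ be as in the statement, and let $h>s(p,r)$. By (13), $s(p,q)\le2Mt_0h$. Then (4) gives

$$s(p,q)\le Mt_0([x_r,y_q]_p)_+\le Mt_0W(2Mt_0)h\le t_0h/2.\qquad\square$$

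**Theorem 3.3 (Three points).** *Assume (MTW). The support of an admissible 3-cyclically monotone plan is the graph of a homeomorphism $T:K\to L$, and*

$$|Tx-Tx'|\le C|x-x'|^\alpha,\qquad|T^{-1}y-T^{-1}y'|\le C|y-y'|^\alpha$$

*on the whole of $K$ and $L$. The constants $C$ and $\alpha>0$ depend only on $n,b,K,L$ and the density bounds.*

**Proof.** Define $\alpha$ by $t_0^\alpha=1/2$. Let $p,q\in G$, $h=s(p,q)$ and $x\in K$. Let $(x_t)$ be the $y_p$-segment from $x_p$ to $x$, and choose $q_t\in G$ with first component $x_t$.

Iterating Lemma 3.2 gives $s(p,q_t)\lesssim t^{1+\alpha}$ for $t=t_0^j$, $j\ge 1$. For these $t$, (5) and (14) give

$$-[x,y_q]_p\le C(h/t+t^\alpha).$$

Optimizing in $j$, we obtain $-[x,y_q]_p\le Ch^{\alpha/(1+\alpha)}$. Since $[x,y_q]_p=h-[x,y_p]_q$, exchanging $p$ and $q$ gives the same bound for $[x,y_q]_p$.

Hence the oscillation on $K$ of $b(\cdot,y_q)-b(\cdot,y_p)$ is at most $Ch^{\alpha/(1+\alpha)}$. On a fixed ball in $K$, this function has gradient of norm at least $c|y_q-y_p|$ and Hessian of norm at most $C|y_q-y_p|$. Its oscillation is therefore at least $c|y_q-y_p|$, and

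$$|y_q-y_p|^{1+\alpha}\lesssim s(p,q)^\alpha\lesssim|x_q-x_p|^\alpha|y_q-y_p|^\alpha. \tag{15}$$

This proves the first estimate. The second follows by symmetry. □

A maximal 3-cyclically monotone set need not be maximal monotone [1]. For our plans, continuity yields maximality, as it does in [4].

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, $G$ is maximal among the monotone subsets of $K\times L$.*

**Proof.** Let $G\cup\{(x,y)\}$ be monotone, and put $p=(x,Tx)$ and $q=(T^{-1}y,y)$. Let $(x_t)$ be the $y$-segment from $x$ to $x_q$, and let $\varphi(t)=b(x_t,y_p)-b(x_t,y)$. Monotonicity gives

$$b(x_t,Tx_t)-b(x,Tx_t)\ge b(x_t,y)-b(x,y).$$

Since $T$ is continuous, $\varphi'(0)\ge0$. By (5), $\varphi(1)\ge\varphi(0)$, that is, $s(p,q)\le0$. Then $y=Tx$ by (15). □

We compare Theorem 3.3 with earlier work.

i) For optimal plans and $b=\langle x,y\rangle$, it is due to Caffarelli [2]. Jhaveri and Savin [9] treat doubling measures. These proofs use centred sections of the potential. For optimal maps, the projections of $G_h$ are the extrinsic balls of Collins and Tong [3], and (13) parallels their comparison of these balls with sections.

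ii) For optimal plans under weak (MTW) with bounded densities, interior regularity is proved in [5, 6], and estimates on closed manifolds are given in [16]. See [8] and the account in [10] for recent boundary estimates under stronger assumptions on the cost or the domains.

iii) Without optimality, monotonicity was known to give rectifiability [15] and, for classes of costs, single-valuedness almost everywhere [7].

## 4. Continuity of monotone plans

Theorem 3.3 is false for monotone plans, even with uniform densities. Take $b=\langle x,y\rangle$, $K=[0,1]\times[-1,1]$ and

$$T(x)=x\ \text{ if }|x_2|\le x_1,\qquad T(x)=(2x_1-|x_2|,\ x_1\operatorname{sign}x_2)\ \text{ otherwise}.$$

This map is continuous. Its three linear pieces have determinant one and positive semidefinite symmetric parts. So $T$ is monotone, and it carries area on $K$ to area on the triangle with vertices $(-1,0)$ and $(1,\pm1)$. But $T(0,a)=T(0,-a)$, so its inverse jumps across a segment inside the triangle.

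For this cost every segment is flat. On strictly convex pairs, such jumps require a degenerate segment.

**Theorem 4.1 (Two points).** *Assume that (MTW) holds, that $(K,L)$ is strictly convex, and that there is no degenerate segment. Then the support of every admissible monotone plan is the graph of a homeomorphism of $K$ onto $L$.*

**Proof.** By compactness and symmetry, it suffices to exclude two points $(x_0,y_0),(x_0,y_1)\in G$ with $y_0\ne y_1$. Use normal coordinates at $(x_0,y_{1/2})$, where $y_{1/2}$ is the midpoint of the $x_0$-segment. The two points become $(0,\pm e)$, and $0\in\operatorname{int}L$. In this proof, constants may depend on the two points.

For small $h>0$ put

$$C_h=\{x\in K:\omega(x)\le h\},\qquad D_h=\{y\in L:\ b(x,y)\le h/2\ \ \forall\,x\in C_h\}.$$

Both sets are convex by Lemma 2.1. Since the segment is not flat, $r=\max_{C_h}|x|$ tends to $0$ with $h$.

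i) We show that $\nu(D_h)\le\mu(C_h)$. Let $(x,y)\in G$ with $y\in D_h$. Monotonicity gives $b(x,\pm e)\le b(x,y)$. Along the $y$-segment $(x_t)$ from $0$ to $x$, quasiconvexity then gives $\omega(x_t)\le b(x_t,y)$. If $\omega(x)>h$, some $x_t$ satisfies $\omega(x_t)=h$, which contradicts $y\in D_h$. Hence $x\in C_h$.

ii) We bound $|C_h|$ from above. Let $F=b(\cdot,e)+b(\cdot,-e)$ and $Q=D^2F(0)$. For $u\perp e$, the function $\sigma\mapsto D^2_{xx}b(0,\sigma e)(u,u)$ is convex and vanishes at $0$. So $Q(u,u)\ge0$, with equality only if this function is affine. The segment is not doubly degenerate, so $Q$ is positive definite on a subspace $H\subset e^\perp$ of dimension $n-2$.

By (9), $|b(\cdot,\pm e)|\le2Mh$ on $C_h$. Let $v=x-x'$ with $x,x'\in C_h$. The first difference of $b(\cdot,e)$ and the second difference of $F$ on $[x',x]$ give

$$|\langle v,e\rangle|\lesssim h+r|v|,\qquad Q(v,v)\le C(h+r|v|^2).$$

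For small $h$, it follows that $|v|\lesssim h$ if $v\in\mathbb Re$, and $|v|\lesssim\sqrt h$ if $v\in H\oplus\mathbb Re$.

By John's theorem, there is a centred ellipsoid $\mathcal E$ with $\mathcal E\subset C_h-C_h\subset\sqrt n\,\mathcal E$. Let $a_1\le\dots\le a_n$ be its semi-axes. The preceding bounds and the min–max principle give $a_1\lesssim h$ and $a_{n-1}\lesssim\sqrt h$. Also $a_n\le2r$. Hence

$$|C_h|\lesssim r\,h^{n/2}.$$

iii) We bound $|D_h|$ from below. Let $e'$ be a unit vector along the longest axis of $\mathcal E$. Since $C_h\subset\sqrt n\,\mathcal E$ and $b(x,y)\le\langle x,y\rangle+C|y|^2$, for a small constant $\theta>0$ the set $D_h$ contains

$$\{y\in e^\perp:\ |y|\le\theta\sqrt h,\ |\langle y,e'\rangle|\le\theta h\}.$$

This set has $(n-1)$-dimensional measure at least $ch^{n/2}$. By (4), $D_h$ also contains $e/(2M)$. Convexity gives $|D_h|\gtrsim h^{n/2}$.

The three steps imply $r\gtrsim1$, a contradiction. □

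Under the strong condition there is an estimate, and strict convexity is not needed.

**Theorem 4.2.** *Assume strong (MTW). The support of an admissible monotone plan is the graph of a homeomorphism $T:K\to L$, and $T$ and $T^{-1}$ are Hölder continuous with exponent $1/(2n-1)$.*

**Proof.** Let $(x_0,y_0),(x_1,y_1)\in G$ with $\ell=|y_1-y_0|>0$, and let $\delta>|x_1-x_0|$. By symmetry it suffices to prove $\ell^{2n-1}\lesssim\delta$. Put $r=\sqrt{\delta/\ell}$ and $\eta=\ell^2r$. We may assume that $r$ is below a small constant, since otherwise $\ell\lesssim\delta$. In particular $\eta\le\ell$.

Let $(y_t)$ be the $x_0$-segment from $y_0$ to $y_1$. Let $N$ be the set of points of $L$ within distance $\eta$ of some $y_t$ with $1/4\le t\le3/4$. Since $L$ is bi-Lipschitz to a convex body, $|N|\gtrsim\ell\eta^{n-1}$.

Let $(x,y)\in G$ with $y\in N$, and put $\varphi=b(x,\cdot)-b(x_0,\cdot)$. Monotonicity gives

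$$\varphi(y)\ge\varphi(y_0),\qquad \varphi(y)\ge\varphi(y_1)-C\delta\ell.$$

Also $\varphi(y)\le\varphi(y_t)+C\eta|x-x_0|$ for some $t\in[1/4,3/4]$. Set $F(x)=\varphi(y_1)-\varphi(y_0)$. By (7),

$$|F(x)|+\ell^2|x-x_0|^2\lesssim\ell^2r|x-x_0|+\ell^2r^2.$$

Hence $|x-x_0|\lesssim r$ and $|F(x)|\lesssim\delta\ell$. Since $|\nabla F(x_0)|\approx\ell$ and $|D^2F|\lesssim\ell$, these points $x$ lie in a set of volume at most $C\delta r^{n-1}$. Conservation of mass gives $\ell\eta^{n-1}\lesssim\delta r^{n-1}$, which is the claim. □

Both proofs adapt Loeper's idea [13] of measuring the preimage of a tube around a segment. For optimal plans, the exponent $1/(2n-1)$ is due to Liu [12].

## 5. Discontinuous monotone plans

We now show that every interior degenerate segment produces a discontinuous monotone plan.

We work in normal coordinates at an interior point and replace $b$ by $\varepsilon^{-2}b(\varepsilon x,\varepsilon y)$. On a fixed compact set, each derivative of $E$ is then $O(\varepsilon)$. For small $\varepsilon$, $(B_4,B_4)$ is a strictly convex pair lying in the interiors of $K$ and $L$. Constants in this section do not depend on $\varepsilon$.

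**Lemma 5.1.** *Let $V:\mathbb R^n\to\mathbb R^n$ be Lipschitz, with $V(U)=U$ outside $B_3$. Put*

$$X=(V_1,U_2,\dots,U_n),\qquad Y=(U_1,V_2,\dots,V_n).$$

*Assume that $(X,Y)(B_4)$ is monotone and that $\det DX\approx\det DY\ge0$ a.e. on $B_4$. Then the image under $(X,Y)$ of $|B_4|^{-1}\mathbf 1_{B_4}\det DX\,dU$ is an admissible monotone plan on $B_4\times B_4$.*

**Proof.** The maps $X$ and $Y$ are the identity outside $B_3$. By the degree formula, $X$ carries $\det DX\,dU$ to Lebesgue measure. Subtracting the part outside $B_4$, we see that the first marginal is uniform on $B_4$. The same argument applies to $Y$ and $\det DY\,dU$, so the second marginal is comparable to the uniform measure. □

We shall take for $V$ a gradient, or a small modification of one. For the bilinear cost, $(X,Y)$ then describes a partial inverse of this gradient in the sense of Spingarn [18].

Let $f_0$ be convex and $C^{1,1}$ on $B_4$, with $D^2f_0\ge cI$ outside $B_{3/2}$. Choose a smooth radial convex function $\theta$ which vanishes on $B_{3/2}$ and satisfies $\nabla\theta(U)=U$ outside $B_2$. Choose a smooth cutoff $\chi$ equal to $1$ on $B_2$ and supported in $B_3$. For a small fixed $c_0>0$, the function $f=\theta+c_0\chi f_0$ satisfies

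$$f=c_0f_0\ \text{on }B_{3/2},\qquad D^2f\approx D^2f_0\ \text{a.e. on }B_4,\qquad\nabla f(U)=U\ \text{outside }B_3. \tag{16}$$

For $U,U'\in B_4$, we write $\Delta$ for differences between the two points and set

$$S^2=\langle\Delta\nabla f,\Delta U\rangle=\int_0^1D^2f(\Delta U,\Delta U),$$

the integral being taken along $[U',U]$. By the Cauchy–Schwarz inequality, the oscillation of $\nabla f$ on this segment is $O(S)$. We must prove the nonnegativity of

$$s=\int_0^1\!\!\int_0^1D^2_{xy}b\big(X(U')+\sigma\Delta X,\ Y(U')+\sigma'\Delta Y\big)(\Delta X,\Delta Y)\,d\sigma\,d\sigma'. \tag{17}$$

By continuity, it is enough to do so for almost every pair $U,U'$.

**Proposition 5.2 (Flat segments).** *Assume that (MTW) holds and that there is an interior flat segment. Then some strictly convex pair $K'\subset\operatorname{int}K$, $L'\subset\operatorname{int}L$ carries an admissible monotone plan whose support is not the graph of a homeomorphism.*

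**Proof.** i) *The cost.* By symmetry, assume that the flat segment is an $x_0$-segment $(y_\sigma)$. Let $x_1\ne x_0$ be a zero of $\omega$, and let $(x_t)$ be the $y_{1/2}$-segment from $x_0$ to $x_1$. Quasiconvexity gives $\omega(x_t)=0$. By (9), $b(x_t,y_\sigma)$ is the sum of a function of $t$ and a function of $\sigma$.

Apply (3) to $b(x_t,y_\sigma+av)-b(x_t,y_{1/2})$, divide by $|a|$, and let $a\to0$ from both sides. For $\gamma(t)=D_yb(x_t,y_\sigma)$ we get

$$|\langle\gamma'',v\rangle|\le C|\langle\gamma',v\rangle|\qquad\forall\,v.$$

Since $\gamma'\ne0$, the curve $\gamma$ lies on a line. The same argument, applied to $b(x_t+av,y_\sigma)-b(x_0,y_\sigma)$, shows that $\sigma\mapsto D_xb(x_t,y_\sigma)$ lies on a line for $t<1$.

Take normal coordinates at $(x_{1/2},y_{1/2})$. The two curves become straight and $b$ vanishes on their product, so they are orthogonal. We place the curve in $L$ on the first axis and the curve in $K$ on the second. Write

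$$x=(v_1,u_2,z),\qquad y=(u_1,v_2,w),\qquad\zeta=(v_1,v_2,z,w),$$

where $z,w\in\mathbb R^{n-2}$. Near the origin, the product of the curves is the plane $\zeta=0$. On this plane, the straightness just proved and (8) show that $D_yb$ is parallel to $e_2$ and $D_xb$ is parallel to $e_1$. Therefore

$$E=0,\qquad\partial_zE=0,\qquad\partial_wE=0\qquad\text{when }\zeta=0. \tag{18}$$

Now rescale, and let $\rho_i(u)$ be the value of $\partial_{u_i}\partial_{v_i}b$ at $\zeta=0$. Then $\rho_i=1+O(\varepsilon)$ in $C^1$.

For two points, put $\bar v=|v|+|v'|$ and $\bar\zeta=|\zeta|+|\zeta'|$. By (18), the entries of $D^2_{xy}b$ in (17) are as follows.

- The $(u_2,u_1)$ entry is $O(\varepsilon)(\bar v+\bar\zeta^2)$.
- The $(u_2,w)$ and $(z,u_1)$ entries are $O(\varepsilon)\bar\zeta$.
- The entry pairing $u_i$ with $v_i$ differs from $\rho_i(u)$, and from $\rho_i(u')$, by $O(\varepsilon)(|\Delta u|+\bar\zeta)$.
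- The other entries differ from those of the identity by $O(\varepsilon)$.

Consequently

$$s=\sum_{i=1}^2\Delta u_i\,\Delta(\rho_iv_i)+\langle\Delta z,\Delta w\rangle+O(\varepsilon)\big((\bar v+\bar\zeta^2)|\Delta u|^2+|\Delta\zeta|^2\big). \tag{19}$$

ii) *The model.* Let $U=(u_1,u_2,z)$ and $\delta=1/256$. Denote by $\ell_1,\dots,\ell_4$ the four functions $\pm u_1\pm u_2+\delta|u|^2-1$, and put

$$f_0=\sum_j(\ell_j)_+^2+(1+\delta|u|^2)|z|^2,\qquad Z=\{u:\ \ell_j(u)\le0\ \ \forall j\},$$

$$m=\sum_j(\ell_j)_++|z|^2,\qquad J=\mathbf 1_{u\notin Z}+|z|^2.$$

On $B_4$, the Hessian of the last term of $f_0$ is at least $\delta|z|^2|du|^2+|dz|^2$. For each $\ell=\ell_j$,

$$\tfrac12\langle\Delta\nabla(\ell_+^2),\Delta u\rangle=\Delta\ell_+\,\Delta\ell+\delta\big(\ell_+(u)+\ell_+(u')\big)|\Delta u|^2.$$

Since $m\gtrsim1$ outside $B_{3/2}$, we may define $f$ as in (16). We get

$$S^2\gtrsim|\Delta z|^2+\big(m(U)+m(U')\big)|\Delta u|^2. \tag{20}$$

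Moreover, $|\nabla_uf|+|\nabla_zf|^2\lesssim m\lesssim J$. Since $|\partial_{u_i}\ell_j|\approx1$ for both values of $i$, we also have

$$f_{u_1u_1}\approx J\approx\det D^2_{(u_2,z)}f\quad\text{a.e.} \tag{21}$$

iii) *The plan.* Put $\tilde\rho_i=1+\chi(\rho_i-1)$, and define $V=(v_1,v_2,w)$ by

$$v_i=f_{u_i}/\tilde\rho_i,\qquad w=\nabla_zf.$$

Then $\bar v+\bar\zeta^2\lesssim m(U)+m(U')$ and $|\Delta\zeta|\lesssim S$. By (20), the error term in (19) is $O(\varepsilon)S^2$.

The functions $\rho_iv_i-f_{u_i}$ vanish on $B_2$ and have Lipschitz constants $O(\varepsilon)$. If $U$ or $U'$ lies outside $B_2$, then (20) gives $S\gtrsim|\Delta U|$. Hence in all cases $s=(1+O(\varepsilon))S^2\ge0$.

Finally,

$$\det DX=f_{u_1u_1}/\tilde\rho_1+O(\varepsilon m),\qquad\det DY=\det D^2_{(u_2,z)}f/\tilde\rho_2+O(\varepsilon m).$$

Both are comparable to $J$ by (21), so Lemma 5.1 applies. The support of the plan contains the image of $\partial Z\times\{0\}$. The two points $(\pm a,0)$ of $\partial Z$ give $x=0$ and $y=\pm ae_1$. □

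The second construction uses the exponents of Pogorelov's three-dimensional example [17]. Here the singular segment ends inside the domain.

**Proposition 5.3 (Doubly degenerate segments).** *Assume that (MTW) holds and that there is an interior doubly degenerate segment. Then the conclusion of Proposition 5.2 holds.*

**Proof.** i) *The cost.* By symmetry, consider an $x_0$-segment, and take normal coordinates at $(x_0,y_{1/2})$. After an orthogonal change of variables, the segment lies on the first axis and the plane of Definition 2.2 is spanned by $e_2,e_3$. Write

$$x=(\tau,\xi,z),\qquad y=(t,\eta,w)\qquad\text{in }\mathbb R\times\mathbb R^2\times\mathbb R^{n-3}.$$

For $u\perp e_1$, the function $t\mapsto D^2_{xx}E(0,te_1)(u,u)$ is convex, and it vanishes at $0$ together with its derivative. It is therefore nonnegative, and it is zero when $u$ lies in the plane. Hence $\partial^2_\xi E$ and $\partial_\xi\partial_zE$ vanish at $(0,te_1)$.

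We claim that $\partial_\xi^3E$ vanishes there too. Let $R_t(\xi)$ be the cubic Taylor term of $E((0,\xi,0),te_1)$. Fix $t$. The implicit function theorem gives $x=(\tau(\xi),\xi,0)$ with $\partial_tb(x,te_1)=0$ and $\tau=O(|\xi|^3)$. By (3),

$$0\le\partial_t^2b(x,te_1)=\partial_t^2R_t(\xi)+O(|\xi|^4).$$

The cubic is odd, so $\partial_t^2R_t=0$. By (8), $R_t$ and $\partial_tR_t$ vanish at $t=0$. Thus $R_t=0$.

After rescaling, Taylor's formula gives, on fixed compact sets,

$$\begin{aligned}|D^2_{xy}E|&\lesssim\varepsilon|x|,\\ |\partial_t\partial_zE|&\lesssim\varepsilon\big(|\xi|^2+|\tau|+|z|+|\eta|+|w|\big),\\ |\partial_t\partial_\xi E|&\lesssim\varepsilon\big(|\xi|^3+|\tau|+|x|(|z|+|\eta|+|w|)\big).\end{aligned} \tag{22}$$

ii) *The model.* Put

$$P(t,\xi)=\Big(t+\sqrt{t^2+|\xi|^2}\Big)^2,\qquad a(t,\xi)=1+\frac t{\sqrt{t^2+|\xi|^2}}\in[0,2].$$

Consider a vector with components $p$ along $t$, $q$ along $\xi$, and $q'$ orthogonal to $\xi$. Half the Hessian of $P$ on this vector equals

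$$(3-a)a^2p^2+2(2-a)^{3/2}a^{3/2}pq+(3-3a+a^2)aq^2+aq'^2.$$

Since $(3-a)(3-3a+a^2)-(2-a)^3=1$, we have $D^2P\approx a^2dt^2+a|d\xi|^2$. On bounded sets, $|P_t|\lesssim a^2$ and $|\nabla_\xi P|\lesssim a$.

Next, let $N=(|\xi|^4+|z|^2)^{1/2}$, which is convex, and let $\Phi=N^2+(|\xi|^2+N)^2$. Away from the origin, $\Phi$ is smooth and $D^2\Phi\ge4N|d\xi|^2+2|dz|^2$. The homogeneity $\Phi(\lambda\xi,\lambda^2z)=\lambda^4\Phi(\xi,z)$ gives

$$\Phi\approx N^2,\quad|\nabla_\xi\Phi|\lesssim N^{3/2},\quad|\nabla_z\Phi|\lesssim N,\quad D^2\Phi\approx N|d\xi|^2+|dz|^2.$$

With $U=(t,\xi,z)$ and a small fixed $\delta>0$, define

$$f_0=P(t-1,\xi)+P(-t-1,\xi)+(1+\delta t^2)\Phi,\qquad A=a(t-1,\xi)+a(-t-1,\xi)+N.$$

For small $\delta$, the mixed derivatives of the last term of $f_0$ are absorbed by its diagonal ones. Also $A\approx1$ on $B_4\setminus B_{3/2}$. We may therefore define $f$ as in (16) and take $V=\nabla f=(\tau,\eta,w)$. Almost everywhere on $B_4$,

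$$D^2f\approx A^2dt^2+A|d\xi|^2+|dz|^2,\qquad|\tau|\lesssim A^2,\qquad|\xi|^2+|z|+|\eta|+|w|\lesssim A. \tag{23}$$

In particular, $\det DX=f_{tt}$ and $\det DY=\det D^2_{(\xi,z)}f$ are both comparable to $A^2$.

iii) *Monotonicity.* Let $A_1=\int_0^1A$ and $A_2=(\int_0^1A^2)^{1/2}$, the integrals being taken along $[U',U]$. Since $A$ is bounded, $A_1\le A_2\lesssim\sqrt{A_1}$. By (23),

$$A_2|\Delta t|+\sqrt{A_1}\,|\Delta\xi|+|\Delta z|\lesssim S\lesssim1. \tag{24}$$

By the Cauchy–Schwarz inequality, the oscillation of $\tau$ along the segment is $O(A_2S)$. The oscillations of $\eta$ and $w$ are $O(S)$, and $\xi,z$ are affine. So along the segment

$$|\tau|\lesssim A_2^2+A_2S,\quad|\eta|+|w|\lesssim A_1+S,\quad|\xi|^2+|z|\lesssim A_1,\quad|x|\lesssim\sqrt{A_1}.$$

These bounds hold at the endpoints, and hence at all the points occurring in (17).

The bilinear part of $b$ contributes $S^2$ to (17). By (22), the terms coming from $E$ are at most $C\varepsilon$ times the following quantities.

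| Term | Bound |
|---|---|
| those containing $\Delta\eta$ or $\Delta w$ | $\big(S+\sqrt{A_1}\,\lvert\Delta\xi\rvert\big)S$ |
| $\Delta\tau\,\Delta t$ | $A_2S\,\lvert\Delta t\rvert$ |
| $\Delta z\,\Delta t$ | $(A_2+S)\,S\,\lvert\Delta t\rvert$ |
| $\Delta\xi\,\Delta t$ | $\sqrt{A_1}\,(A_2+S)\,\lvert\Delta\xi\rvert\,\lvert\Delta t\rvert$ |

Each quantity is $O(S^2)$, by (24) and $|\Delta t|\le8$. Thus $s=(1+O(\varepsilon))S^2\ge0$, and Lemma 5.1 applies.

Since $A>0$ a.e., the support of the plan is $(X,Y)(B_4)$. The gradient of $f$ vanishes at $(t,0,0)$ for $|t|\le1$. The support therefore contains $\{0\}\times[-e_1,e_1]$. □

## 6. The order of a cost

Say that *$k$ points suffice* for $b$ if the following holds: for every strictly convex pair $K'\subset\operatorname{int}K$, $L'\subset\operatorname{int}L$, the support of every admissible $k$-cyclically monotone plan on $K'\times L'$ is the graph of a homeomorphism. The *order* of $b$ is the least such $k\ge2$, if there is one.

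**Theorem 6.1 (Classification).** *Under the standing assumptions of Section 1, exactly one of the following holds.*

1. *(MTW) holds and there is no interior degenerate segment. The order is two.*
2. *(MTW) holds and there is an interior degenerate segment. The order is three.*
3. *(MTW) fails. No number of points suffices.*

**Proof.** Case 1 is Theorem 4.1 applied to $(K',L')$. In case 2, three points suffice by Theorem 3.3, and two do not by Propositions 5.2 and 5.3.

In case 3, (MTW) fails at an interior point of $K\times L$, by continuity. Small balls around its two components form a uniformly convex pair. Loeper [13, Theorem 3.1] proved that if (MTW) fails on such a pair, then there are smooth positive densities with no continuous optimal map. The corresponding optimal plan is $k$-cyclically monotone for every $k$. □

The order is two under strong (MTW), and it is three for the quadratic cost. A sum $b_1(x',y')+b_2(x'',y'')$ always has flat segments, so its order is three whenever it satisfies (MTW).

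Flat segments alone do not decide the order. Consider the costs

$$b(x,y)=\langle x,y\rangle+f(x)g(y)$$

of [14], with $f,g$ smooth, strictly convex and critical at $0$, and with $K=L$ a small ball centred at $0$. Along an $x_0$-segment, $y_t+g(y_t)\nabla f(x_0)$ is affine. Hence

$$\frac{d^2}{dt^2}g(y_t)=\frac{D^2g(y_t)(\dot y_t,\dot y_t)}{1+\langle\nabla f(x_0),\nabla g(y_t)\rangle}\ge0.$$

This derivative does not vanish identically on a nonconstant segment, since $g$ would then be affine on a straight segment.

We have $D^2_{xx}b(x_0,y_t)=g(y_t)D^2f(x_0)$, so (MTW) holds. For $x\ne x_0$, the function $b(x,y_t)-b(x_0,y_t)$ is an affine function plus a positive multiple of $g(y_t)$. So no segment is flat. By Theorem 6.1, the order is three exactly when $n\ge3$ and the kernel of $D^2f$ or of $D^2g$ has dimension at least two at some interior point. For example, $\langle x,y\rangle+|x|^4|y|^2$ has order two in the plane and order three in every higher dimension.

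Two restrictions should be kept in mind. Theorem 4.1 uses strict convexity, and we do not know whether it holds for all convex pairs. The densities constructed in Section 5 are bounded above and below, but they need not be continuous.
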